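# A SHORT PROOF OF MK VISCOSITY CONVERGENCE FOR FIXED POINTS AND EQUILIBRIUM PROBLEMS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Yang proved that a Meir–Keeler (MK) viscosity iteration in a Hilbert space converges strongly to a common solution of a monotone equilibrium problem and a nonexpansive fixed point problem, provided that such a solution exists and that the bifunction and the parameters satisfy standard conditions. We give a short, self-contained proof. A single estimate shows that the iterates eventually enter, and then never leave, any given ball about the limit. The proof needs no preliminary bound on the orbit, no asymptotic regularity, no lemma on real sequences, and no auxiliary iteration. It also weakens the conditions on the parameters.

**Keywords.** Equilibrium problem; Fixed point; Meir–Keeler contraction; Viscosity method.

## 1. Introduction

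Let $S$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $\mathscr B:S\times S\to\mathbb R$. The equilibrium problem of Blum and Oettli [5] asks for a point of
$$Sol(\mathscr B,S)=\{z\in S:\ \mathscr B(z,y)\ge0,\ \forall y\in S\}.$$
Variational inequalities and convex minimization problems have this form. We write $Fix(\mathscr N)$ for the fixed point set of a mapping $\mathscr N:S\to H$, and $Proj_K$ for the nearest point projection onto a nonempty closed convex set $K$.

A mapping $\mathscr N:S\to H$ is *nonexpansive* if $\|\mathscr Nx-\mathscr Ny\|\le\|x-y\|$ for all $x,y\in S$. A mapping $\mathscr C:S\to H$ is an *MK contraction* [12] if every $\varepsilon>0$ admits a $\delta>0$ such that, for all $x,y\in S$,
$$\varepsilon\le\|x-y\|<\varepsilon+\delta\quad\Longrightarrow\quad\|\mathscr Cx-\mathscr Cy\|<\varepsilon .$$

Halpern [8] obtained strong convergence to a fixed point by averaging $\mathscr Nx_n$ with a constant anchor. Moudafi [14] replaced the anchor by a contraction, and S. Takahashi and W. Takahashi [18] extended this viscosity method to equilibrium problems; see also [6, 9]. The usual restrictions on the bifunction are the following, for all $x,y,z\in S$.

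(R1) $\mathscr B(y,y)=0$;

(R2) $\mathscr B(x,y)+\mathscr B(y,x)\le0$;

(R3) $\limsup_{t\uparrow1}\mathscr B((1-t)z+tx,y)\le\mathscr B(x,y)$;

(R4) $\mathscr B(x,\cdot)$ is convex and lower semicontinuous.

In 2022, Li and Yang [10] studied the iteration
$$\begin{cases}y_n\in S,\quad\langle y-y_n,y_n-x_n\rangle+r_n\mathscr B(y_n,y)\ge0,&\forall y\in S,\\ x_{n+1}=\alpha_n\mathscr Ny_n+\beta_n\mathscr Cy_n+\gamma_nx_n,&\forall n\ge0,\end{cases}\tag{1.1}$$
under these restrictions. (The factor $t$ before $x$ in (R3) is omitted in [10] by a misprint.) Here $x_0\in H$, $\mathscr N$ is nonexpansive, $\mathscr C$ is an MK contraction, and $\alpha_n,\beta_n,\gamma_n\in(0,1)$ have sum $1$. They assumed that $\Omega=Fix(\mathscr N)\cap Sol(\mathscr B,S)\neq\emptyset$, $r_n\ge r>0$, $\sum\beta_n=\infty$, and
$$\beta_n\to0,\qquad0<\liminf_{n\to\infty}\gamma_n\le\limsup_{n\to\infty}\gamma_n<1,\qquad|r_{n+1}-r_n|\to0.\tag{1.2}$$
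Their Theorem 3.1 states that $\{x_n\}$ then converges strongly to the point $\bar x=Proj_\Omega\mathscr C\bar x$. The proof bounds the orbit, compares consecutive resolvents, and obtains $x_{n+1}-x_n\to0$ from a lemma of Suzuki [16]. It ends with Opial's property and a recursion lemma of the type found in [19].

The shortest route to this theorem that we know from the literature is different. One first takes a constant anchor and proves that the orbit is bounded. Convergence then follows from Maingé's lemma on nonmonotone sequences [11] and Xu's recursion lemma [19]. These are applied either in two passes, as in [2, Lemma 3.3], or in the combined form due to Saejung and Yotkaew [15]; see [1] for a viscosity version. Finally, one passes to an MK contraction by comparing two orbits, following Suzuki [17].

In this paper, we replace these stages by one claim. For each $\varepsilon>0$ there is $\kappa>0$ such that
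$$\|x_{n+1}-\bar x\|^2\le(1-\kappa\beta_n)\max\{\varepsilon,\|x_n-\bar x\|\}^2\quad\text{for all large }n.$$
Convergence follows by summation. Truncating the distance at $\varepsilon$ lets us treat $\mathscr C$ as an ordinary contraction. We claim only half of the available contraction, and the other half forces the iterates to be bounded along any indices where the claim fails. One weak limit then shows that there are only finitely many such indices. With the other hypotheses unchanged, (1.2) is used only through its consequence $\beta_n/(\alpha_n\gamma_n)\to0$.

The idea of examining only the indices where descent fails comes from Maingé [11]; see also [15] and [3, Lemma 3.1]. Our contribution is the truncated claim and the resulting short proof. We claim no priority for the weaker conditions. Relaxed weights for Halpern's iteration are studied in [20], and a related scheme with an ordinary contraction and vanishing $r_n$ is studied in [21].

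## 2. Tools

We use only textbook facts without proof: the basic properties of $Proj_K$, weak (sequential) compactness of bounded closed convex sets, and separation in $\mathbb R^m$. We also use that a convex lower semicontinuous function on $S$ is weakly lower semicontinuous and has a continuous affine minorant. Expanding inner products gives
$$\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle,\tag{2.1}$$
$$\|\alpha a+\beta b+\gamma d\|^2\le\alpha\|a\|^2+\beta\|b\|^2+\gamma\|d\|^2-\alpha\gamma\|a-d\|^2\tag{2.2}$$
for $a,b,d\in H$ and $\alpha,\beta,\gamma\ge0$ with sum $1$.

The lemmas below are known, and we prove them so that nothing is hidden in a citation. The first consists of Minty's argument [13, 5] and the description of a fixed point set by half-spaces (cf. [4]).

**Lemma 2.1.** *Let $\mathscr B$ satisfy (R1)–(R4), let $\mathscr N:S\to H$ be nonexpansive, and let $z\in S$. Then*

(a) *$z\in Sol(\mathscr B,S)$ if and only if $\mathscr B(w,z)\le0$ for all $w\in S$;*

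(b) *$z\in Fix(\mathscr N)$ if and only if $\|\mathscr Nw-z\|^2-\|w-z\|^2\le0$ for all $w\in S$.*

*The left sides of both inequalities are convex and weakly lower semicontinuous in $z$. In particular, both sets are closed and convex.*

*Proof.* The "only if" parts follow from (R2) and from nonexpansiveness. For the converse in (b), take $w=z$. For the converse in (a), let $y\in S$ and $w=(1-t)y+tz$ with $0<t<1$. Then
$$0=\mathscr B(w,w)\le(1-t)\mathscr B(w,y)+t\mathscr B(w,z)\le(1-t)\mathscr B(w,y).$$
So $\mathscr B(w,y)\ge0$, and (R3) gives $\mathscr B(z,y)\ge0$. The last assertions hold by (R4) and because the expression in (b) is continuous and affine in $z$. □

The next lemma is a form of an observation of Suzuki [17].

**Lemma 2.2.** *Let $\mathscr C:S\to H$ be an MK contraction. For each $\varepsilon>0$ there is $c\in(0,1)$ such that*
$$\|\mathscr Cx-\mathscr Cy\|\le c\max\{\varepsilon,\|x-y\|\},\quad\forall x,y\in S.$$

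*Proof.* The MK condition at level $\|x-y\|$ shows that $\mathscr C$ strictly decreases nonzero distances. Together with the condition at level $\varepsilon/2$, this gives $\ell>\varepsilon/2$ such that $\|x-y\|\le\ell$ implies $\|\mathscr Cx-\mathscr Cy\|\le\varepsilon/2$. Put $\eta=\ell-\varepsilon/2$ and $c=1-\eta/(2\ell)\in(\frac12,1)$.

Let $d=\|x-y\|$. If $d\le\ell$, the assertion holds since $\varepsilon/2\le c\varepsilon$. Otherwise, cut the segment $[x,y]\subset S$ into $m=\lfloor d/\ell\rfloor\ge d/(2\ell)$ pieces of length $\ell$ and a remainder. The triangle inequality gives
$$\|\mathscr Cx-\mathscr Cy\|\le m(\ell-\eta)+(d-m\ell)=d-m\eta\le cd.\qquad\square$$

The last lemma serves only to show that $\bar x$ and the iteration are well defined. Part (a) is a case of the Meir–Keeler theorem [12]. Part (b) is from [5, 6], and the separation argument in its proof goes back to [7].

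**Lemma 2.3.** (a) *An MK contraction $T:S\to S$ has exactly one fixed point.*

(b) *If $\mathscr B$ satisfies (R1)–(R4), $x\in H$ and $r>0$, then exactly one $z\in S$ satisfies $\langle y-z,z-x\rangle+r\mathscr B(z,y)\ge0$ for all $y\in S$.*

*Proof.* (a) Fix $x\in S$. By Lemma 2.2 with $\varepsilon=1$, $T$ maps $\{y\in S:\|y-x\|\le R\}$ into itself when $R$ is large. For any $\varepsilon>0$ and the corresponding $c$, iterating that lemma gives $\|T^{n+m}x-T^nx\|\le\max\{\varepsilon,c^nR\}$ for all $m,n$. Thus $\{T^nx\}$ is Cauchy, and its limit is a fixed point. It is unique because $T$ strictly decreases nonzero distances.

(b) The points in question form $Sol(G,S)$, where $G(w,z)=\langle z-w,w-x\rangle+r\mathscr B(w,z)$. This bifunction satisfies (R1)–(R4), and $G(w,z)+G(z,w)\le-\|w-z\|^2$ gives uniqueness.

Put $g(w,z)=G(w,z)+\frac12\|w-z\|^2$, so that $g(w,z)+g(z,w)\le0$. For $w\in S$ and $\eta>0$, the set $K(w,\eta)=\{z\in S:g(w,z)\le\eta\}$ is closed and convex. It is bounded because $G(w,\cdot)$ has a continuous affine minorant. By Lemma 2.1(a), a point common to all these sets lies in $Sol(G,S)$. By weak compactness, it suffices to show that any sets $K(w_1,\eta),\dots,K(w_m,\eta)$ intersect.

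If they do not, then $(\eta,\dots,\eta)$ lies outside the open convex set
$$\{u\in\mathbb R^m:\text{ for some }z\in S,\ u_i>g(w_i,z)\text{ for all }i\}.$$
This set is stable under increasing coordinates. Separation therefore yields $\lambda_i\ge0$ with sum $1$ such that $\sum_i\lambda_ig(w_i,z)\ge\eta$ for all $z\in S$. Taking $z=\sum_j\lambda_jw_j$ gives $\eta\le\sum_{i,j}\lambda_i\lambda_jg(w_i,w_j)\le0$, a contradiction. □

## 3. Main Results

**Theorem 3.1.** *Let $S$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $\mathscr B:S\times S\to\mathbb R$ satisfy (R1)–(R4). Let $\mathscr N:S\to H$ be nonexpansive, let $\mathscr C:S\to H$ be an MK contraction, and suppose that $\Omega:=Fix(\mathscr N)\cap Sol(\mathscr B,S)\ne\emptyset$. Let $r_n\ge r>0$, and let $\alpha_n,\beta_n,\gamma_n\in(0,1)$ satisfy*
$$\alpha_n+\beta_n+\gamma_n=1,\qquad\sum_{n=0}^\infty\beta_n=\infty,\qquad\lim_{n\to\infty}\frac{\beta_n}{\alpha_n\gamma_n}=0.\tag{3.1}$$
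*Then, for every $x_0\in H$, the iteration (1.1) is well defined, and $\{x_n\}$ converges strongly to the unique $\bar x\in\Omega$ with $\bar x=Proj_\Omega\mathscr C\bar x$.*

Under (1.2), we have $\beta_n\to0$ and $\liminf\alpha_n\gamma_n>0$. Hence this theorem contains [10, Theorem 3.1].

*Proof.* The iteration is well defined by Lemma 2.3(b), and $\Omega$ is closed and convex by Lemma 2.1. Since $Proj_\Omega$ is nonexpansive, $Proj_\Omega\mathscr C:S\to S$ is an MK contraction. It has a unique fixed point $\bar x$ by Lemma 2.3(a). With $v=\mathscr C\bar x-\bar x$, the projection inequality reads
$$\langle v,z-\bar x\rangle\le0,\quad\forall z\in\Omega.\tag{3.2}$$
By (1.1) and (R2),
$$r_n\mathscr B(w,y_n)\le\langle w-y_n,y_n-x_n\rangle,\quad\forall w\in S.\tag{3.3}$$
For $w=\bar x$ the left side is nonnegative, so $\langle\bar x-y_n,y_n-x_n\rangle\ge0$. Hence
$$\|\mathscr Ny_n-\bar x\|^2\le\|y_n-\bar x\|^2\le\|x_n-\bar x\|^2-\|x_n-y_n\|^2.\tag{3.4}$$

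Fix $\varepsilon>0$, take $c$ from Lemma 2.2, and put
$$\kappa=\frac{1-c^2}{2},\qquad t_n=\max\{\varepsilon,\|x_n-\bar x\|\},\qquad e_n=\|x_n-y_n\|^2+\|x_n-\mathscr Ny_n\|^2.$$
By Lemma 2.2 and (3.4), $\|\mathscr Cy_n-\mathscr C\bar x\|\le ct_n$ for every $n$. Write
$$x_{n+1}-\bar x=\big[\alpha_n(\mathscr Ny_n-\bar x)+\beta_n(\mathscr Cy_n-\mathscr C\bar x)+\gamma_n(x_n-\bar x)\big]+\beta_nv.$$
By (2.2) and (3.4), the squared norm of the bracket is at most
$$\alpha_n(t_n^2-\|x_n-y_n\|^2)+\beta_nc^2t_n^2+\gamma_nt_n^2-\alpha_n\gamma_n\|x_n-\mathscr Ny_n\|^2\le(1-2\kappa\beta_n)t_n^2-\alpha_n\gamma_ne_n.$$
Therefore $\|x_{n+1}-\bar x\|\le t_n+\|v\|$ and, by (2.1),
$$\|x_{n+1}-\bar x\|^2\le(1-2\kappa\beta_n)t_n^2-\alpha_n\gamma_ne_n+2\beta_n\langle v,x_{n+1}-\bar x\rangle.\tag{3.5}$$

We claim that, for some $n_0$,
$$\|x_{n+1}-\bar x\|^2\le(1-\kappa\beta_n)t_n^2,\quad\forall n\ge n_0.\tag{3.6}$$
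Suppose that the inequality fails on an infinite set $I$ of indices. For $n\in I$, (3.5) gives
$$\kappa t_n^2+\frac{\alpha_n\gamma_n}{\beta_n}e_n<2\langle v,x_{n+1}-\bar x\rangle\le2\|v\|(t_n+\|v\|).\tag{3.7}$$
In the rest of this paragraph, all bounds and limits are taken along $I$. The left side of (3.7) is at least $\kappa t_n^2$ and the right side is affine in $t_n$, so $t_n$ is bounded. Hence so are $x_n$, $y_n$ and $\mathscr Cy_n$. Now (3.7) and (3.1) give $e_n\to0$. Since (3.1) also implies $\beta_n\to0$, we obtain
$$x_n-y_n\to0,\qquad\mathscr Ny_n-y_n\to0,\qquad x_{n+1}-x_n=\alpha_n(\mathscr Ny_n-x_n)+\beta_n(\mathscr Cy_n-x_n)\to0.$$
Passing to an infinite subset of $I$, we may assume that $y_n\rightharpoonup z\in S$, and then $x_{n+1}\rightharpoonup z$. Let $w\in S$. From (3.3) and from $\|\mathscr Nw-y_n\|\le\|w-y_n\|+\|\mathscr Ny_n-y_n\|$, we get
$$\mathscr B(w,y_n)\le r^{-1}\|w-y_n\|\,\|y_n-x_n\|\to0,$$
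$$\|\mathscr Nw-y_n\|^2-\|w-y_n\|^2\le\|\mathscr Ny_n-y_n\|\big(2\|w-y_n\|+\|\mathscr Ny_n-y_n\|\big)\to0.$$
By weak lower semicontinuity, $z$ satisfies both criteria of Lemma 2.1, so $z\in\Omega$. Since $t_n\ge\varepsilon$, (3.7) and (3.2) yield
$$0<\kappa\varepsilon^2\le2\langle v,z-\bar x\rangle\le0.$$
This contradiction proves (3.6).

Finally, let $n\ge n_0$. If $\|x_n-\bar x\|>\varepsilon$, then (3.6) gives
$$\|x_{n+1}-\bar x\|^2\le\|x_n-\bar x\|^2-\kappa\varepsilon^2\beta_n.$$
As $\sum\beta_n=\infty$, this cannot hold for all $n\ge n_0$. So $\|x_n-\bar x\|\le\varepsilon$ for some $n\ge n_0$. By (3.6) and induction, the same bound holds at every later index. Since $\varepsilon$ was arbitrary, $x_n\to\bar x$. □

The two corollaries in [10] follow under the same weaker conditions. A constant mapping is an MK contraction, which gives the Halpern-type result.

**Corollary 3.1.** *Under the hypotheses of Theorem 3.1, let $u\in H$ and replace $\mathscr Cy_n$ by $u$ in (1.1). Then $\{x_n\}$ converges strongly to $Proj_\Omega u$.*

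For $\mathscr B=0$ we have $y_n=Proj_Sx_n$, which gives the result for nonself mappings.

**Corollary 3.2.** *Let $S$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $\mathscr N:S\to H$ be nonexpansive with $Fix(\mathscr N)\neq\emptyset$, let $\mathscr C:S\to H$ be an MK contraction, and let $\alpha_n,\beta_n,\gamma_n\in(0,1)$ satisfy (3.1). Then, for every $x_0\in H$, the sequence*
$$x_{n+1}=\alpha_n\mathscr NProj_Sx_n+\beta_n\mathscr CProj_Sx_n+\gamma_nx_n$$
*converges strongly to the unique $\bar x$ with $\bar x=Proj_{Fix(\mathscr N)}\mathscr C\bar x$.*
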